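\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tabularx}
\usepackage[noend]{algorithm2e}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathcal{D}}

\begin{document}

\title{Modular PAC-Learning Is Learning with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We characterize the concept classes whose cross-products can be PAC-learned in time polynomial in the number of components. They are exactly the classes in which one component can be learned efficiently under arbitrary one-sided label noise. If the components are combined by a vote, the exact condition is agnostic learnability. It follows that learning DNF without noise is equivalent to learning a single conjunction with one-sided noise, and that learning intersections of halfspaces is equivalent to learning a single halfspace with one-sided noise. We also prove a partial converse to the reduction of Kearns, Schapire and Sellie: any polynomial-time learner for noise-free DNF yields, for every fixed $\gamma>0$, a polynomial-time agnostic learner for conjunctions with error $(1+\gamma)\opt+\epsilon$. All the reductions are unconditional and distribution-free, and allow arbitrary hypotheses.
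\end{abstract}

\section{Introduction}

Many concepts that arise in synthesis and verification are assembled from simple parts. One would like the cost of learning such a concept to grow polynomially with the number of parts. Caulfield and Seshia \cite{CS} studied this question for cross-products $c_1\times\dots\times c_k$. They identified the main obstacle, which is that a negative example does not say which component rejected it. With membership queries they overcome this obstacle. From random examples alone, their learner for two components takes time exponential in the VC-dimension of one of them.

The case of random examples contains some of the oldest problems in learning theory. Learning products of disjunctions is equivalent to Valiant's problem of learning DNF \cite{Val}. Learning products of halfspaces is equivalent to learning intersections of halfspaces, which is hard under lattice assumptions \cite{KS,Tie}. So it is not enough that each component can be learned.

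It has long been known that \emph{noise-tolerant} learners for the components are enough. Kearns, Schapire and Sellie \cite{KSS} showed that an agnostic learner for conjunctions would learn DNF. Kalai, Kanade and Mansour \cite{KKM} showed that tolerating one-sided noise, which they call reliable learning, already suffices. The analogous implication for halfspaces is used as evidence that learning under distribution shift is hard \cite{KPSV}. Likewise, an agnostic learner for halfspaces would learn majorities of halfspaces \cite{FGKP}. These implications leave open whether noise tolerance is necessary.

We show that it is. The learning guarantees that we use are listed in Table \ref{tab:models}.
\begin{enumerate}
\item Cross-products of concepts from $C$ are efficiently learnable if and only if $C$ is efficiently reliably learnable (Theorem \ref{thm:product}). This holds for every class $C$, and remains true if all $k$ components are promised to be the same concept.
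\item Votes of concepts from $C$ are efficiently learnable if and only if $C$ is efficiently agnostically learnable (Theorem \ref{thm:vote}).
\item If DNF is efficiently learnable, then conjunctions are agnostically learnable to error $(1+\gamma)\opt+\epsilon$ in polynomial time for every fixed $\gamma>0$. More generally, a noise-free learner for circuits of depth $d+1$ gives such a learner for depth $d$ (Theorem \ref{thm:dnf}).
\end{enumerate}
For comparison with the third result, the best polynomial-time approximation ratio that we know of for conjunctions is about $n^{1/3}$ \cite{ABS}. For error $\opt+\epsilon$ with constant $\epsilon$, the best running time is $2^{\tilde O(n^{1/3})}$ \cite{DKR}. Thus any polynomial-time algorithm for DNF, however it works, would improve both bounds dramatically.

To our knowledge the implications from noise-free to noisy learning are new, but their ingredients have a history. Daniely and Shalev-Shwartz \cite{DS} pack many random constraints into one example to prove conditional hardness of DNF. Vadhan \cite{Vad} and Kothari and Livni \cite{KL} relate learning to distinguishing, in the noise-free and agnostic settings respectively. Lemma \ref{lem:hybrid} uses the hybrid argument \cite{GM}. Lemma \ref{lem:boost} is a form of the boosting argument of \cite{TTV}, and we pass from indistinguishability to low error as in \cite{GHKRW}. The formula in Section \ref{sec:dnf} is a variant of the constant-depth amplifiers of Ajtai and Ben-Or \cite{AB}. The point there is that constant bottom fan-in suffices to push the error below any fixed inverse power of the formula's size. The bottom layer can then be absorbed into the variables, as in \cite{PV}.

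\begin{table}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{|l|l|X|}
\hline
Model & Labels & Guarantee on the hypothesis $h$\\ \hline
PAC & $y=c(x)$ with $c\in C$ & $\err(h)\le\epsilon$\\ \hline
Reliable & arbitrary & $\Pr[y=1,h=0]\le\epsilon$, and $\Pr[y=0,h=1]\le\Pr[y=0,c=1]+\epsilon$ for every $c\in C$ with $\Pr[y=1,c=0]=0$\\ \hline
Agnostic & arbitrary & $\err(h)\le\opt+\epsilon$, where $\opt=\min_{c\in C}\err(c)$\\ \hline
\end{tabularx}
\caption{The learning models. Our reliable learning is the \emph{negative} reliable learning of \cite{KKM}. The positive version is obtained by complementing concepts and labels.}
\label{tab:models}
\end{table}

\subsection{A Motivating Example}

Let $c$ be the set of inputs on which a module works, and suppose that we test the module on an unreliable bench. An input that passes is certainly in $c$. An input that fails is outside $c$ only one time in a hundred, and the other failures are caused by the bench in a way that may depend on the input. An ordinary learner for $c$ gives no guarantee on such data.

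Now imagine a system made of $k=10^4$ copies of the module. A tuple of $k$ passing inputs is a positive example of $c\times\dots\times c$. A tuple of $k$ independent failing inputs is a negative example, except with probability $0.99^k<e^{-100}$. The noisy data for one module have become essentially noise-free data for the system.

A learner for the system tells the two kinds of tuple apart. Fixing all coordinates but one gives a test that slightly favors passing inputs over failing ones, and boosting turns such tests into a good hypothesis for the module. If the bench errs in both directions, then neither kind of tuple is labelled correctly. That case needs the further construction of Section \ref{sec:dnf}.

\section{Notation}

A concept class $C$ consists, for each $n$, of subsets of $X=\{0,1\}^n$, including $\emptyset$ and $X$. We identify sets with their indicator functions. For a distribution $P$ and a Boolean function $g$, we write $P(g)=\Pr_{x\sim P}[g(x)=1]$. Labelled examples $(x,y)$ are drawn from an arbitrary distribution $\dist$, and $\err(g)=\Pr[g(x)\ne y]$. A concept $c$ \emph{covers} $\dist$ if $\Pr[y=1,c(x)=0]=0$.

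Let $c_1,\dots,c_k\in C$. Their \emph{product} is $c_1\times\dots\times c_k\subseteq X^k$. Their \emph{vote} with integer threshold $j$ is the set of $\vec x\in X^k$ with $\sum_i c_i(x_i)\ge j$. The \emph{lifts} of $c$ are the functions $\vec x\mapsto c(x_i)$.

Learners are randomized, output Boolean circuits, and meet their guarantee with probability $1-\delta$. A learner is \emph{efficient} if it runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$, and the given bound on the number of components or gates. We attach a clock to each algorithm, so its time bound holds even on data that violate its assumptions.

We address the following question:
\begin{quote}
What must be true of a class $C$ for there to be an efficient learner for concepts built from $k$ of its members, when $k$ is part of the input?
\end{quote}

All our reductions pass through one intermediate task. A \emph{promise} $\Pi$ is a set of pairs $(P,Q)$ of distributions on a common domain. A \emph{$\beta$-separator} for $\Pi$ receives $\delta$ and samples from $P$ and $Q$, and outputs a circuit $g$. If $(P,Q)\in\Pi$, then $P(g)-Q(g)\ge\beta$ with probability $1-\delta$. We say that it has \emph{cost} $T$ if it runs in time $T\cdot\poly(1/\delta)$. The two promises that we need are
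\begin{align*}
\Pi^{1}_\alpha(C)&=\{(P,Q): \text{some } c\in C \text{ has } P(c)=1 \text{ and } Q(c)\le1-\alpha\},\\
\Pi^{2}_\alpha(C)&=\{(P,Q): \text{some } c\in C \text{ has } P(c)\ge Q(c)+\alpha\}.
\end{align*}
We say that $C$ has \emph{efficient one-sided separators} if one algorithm, given $n$ and $\alpha$, is a $\beta$-separator for $\Pi^1_\alpha(C)$ with $T$ and $1/\beta$ at most $\poly(n,1/\alpha)$. \emph{Efficient two-sided separators} are defined in the same way from $\Pi^2_\alpha(C)$.

\begin{observation}\label{obs:union}
From $\beta$-separators for $\Pi_1,\dots,\Pi_J$ we obtain a $\beta/2$-separator for their union, with overhead polynomial in $J$ and $1/\beta$. In particular, efficient separators of either kind for $C$ give efficient separators of the same kind for the class of lifts of $C$.
\end{observation}
To see this, run all $J$ separators, estimate each value $P(g)-Q(g)$ to within $\beta/4$, and keep the best. For lifts, run the separator on the marginals of each coordinate.

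\section{Separators From Noise-Free Learners}

This section shows how to use a noise-free learner on tuples. The learner cannot notice label noise whose rate is well below the inverse of its sample size.

\begin{lemma}\label{lem:hybrid}
Let $A$ PAC-learn a class $\mathcal F$ over $X^k$ with $\epsilon=\delta=1/10$, in time $T$ and from at most $m\ge1$ examples. Let $\Pi$ be the set of pairs $(P,Q)$ on $X$ for which some $F\in\mathcal F$ satisfies
\[
P^k(F)\ge 1-\frac1{100m}\qquad\text{and}\qquad Q^k(F)\le\frac1{100m}.
\]
Then $\Pi$ has a $\frac1{8k}$-separator of cost $\poly(T,k,n)$.
\end{lemma}
\begin{proof}
Generate an example by choosing a fair bit $y$, and then drawing $\vec x$ from $P^k$ if $y=1$ and from $Q^k$ if $y=0$. Run $A$ on such examples, and let $H$ be its output.

Suppose that $(P,Q)\in\Pi$, with witness $F$. Each label differs from $F(\vec x)$ with probability at most $1/(100m)$. So with probability at least $0.99$, the run is identical to the run with the same points and coins but with labels $F(\vec x)$. Hence with probability at least $0.89$, the hypothesis $H$ disagrees with $F$ on mass at most $0.1$, and therefore with $y$ on mass at most $0.11$. The latter mass equals $\frac12-\frac12(P^k(H)-Q^k(H))$. So in this event $P^k(H)-Q^k(H)\ge0.78$, and overall
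\[
\E\,[P^k(H)-Q^k(H)]\ \ge\ 0.89\cdot0.78-0.11\ >\ \tfrac12 .
\]

Choose $i\in\{1,\dots,k\}$ uniformly. Draw $z_j\sim P$ for $j<i$ and $z_j\sim Q$ for $j>i$, and set
\[
g(x)=H(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_k).
\]
Let $R_i=P^i\times Q^{k-i}$. Given $H$ and $i$, the expectation of $P(g)-Q(g)$ is $R_i(H)-R_{i-1}(H)$. These differences telescope, so $\E[P(g)-Q(g)]\ge1/(2k)$. Since $P(g)-Q(g)\le1$, it is at least $1/(4k)$ with probability at least $1/(4k)$.

Repeat the whole experiment $\lceil4k\ln(2/\delta)\rceil$ times. Estimate each resulting difference to within $1/(16k)$, with total failure probability $\delta/2$, and return the circuit with the largest estimate. With probability $1-\delta$, its difference is at least $1/(8k)$. \qed
\end{proof}

\section{Learning From Separators}

We now turn a separator into a learner for noisy data. The learner maintains an estimate $p:X\to[0,1]$ of the label, and weights each example by the amount by which $p$ misses it. Put
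\[
W_1=\E[y(1-p(x))]\qquad\text{and}\qquad W_0=\E[(1-y)p(x)].
\]
When these are positive, let $P_p$ and $Q_p$ be the distributions of $x$ under the weights $y(1-p(x))/W_1$ and $(1-y)p(x)/W_0$. Since $y-p=y(1-p)-(1-y)p$, we have $\E[y-p]=W_1-W_0$. For the same reason, every Boolean function $g$ satisfies
\begin{equation}\label{eq:id}
\E[(y-p)g]=W_1\bigl(P_p(g)-Q_p(g)\bigr)+(W_1-W_0)\,Q_p(g).
\end{equation}

\begin{lemma}\label{lem:boost}
Suppose that $\Pi$ has a $\beta$-separator of cost $T$. Given $\theta,\tau,\delta\in(0,1)$ and examples from any $\dist$, we can find a function $p$ in time $\poly(n,T,1/\beta,1/\tau,1/\delta)$ such that the following hold with probability $1-\delta$. Here $h$ is the indicator of $p>\theta$.
\begin{enumerate}
\item[(a)] $|W_1-W_0|\le\tau$ and $|\E[(y-p)h]|\le\tau$.
\item[(b)] Either $W_1\le\tau$, or else $W_0>0$ and $(P_p,Q_p)\notin\Pi$.
\end{enumerate}
\end{lemma}
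\begin{proof}
We use Algorithm \ref{alg:boost}, with fresh examples in every round. The distributions $P_p$ and $Q_p$ are sampled by rejection, with acceptance probabilities $W_1$ and $W_0$. We allow a polynomial number of draws, enough to serve the separator with high probability when $W_0,W_1\ge\tau/2$. If the draws run out, we set $g_0=0$.

Choose the confidence parameters so that, with probability $1-\delta$, two things hold in every round. First, all estimates are accurate. Second, $P_p(g_0)-Q_p(g_0)\ge\beta$ whenever $W_0,W_1\ge\tau/2$ and $(P_p,Q_p)\in\Pi$. Assume this event.

An update uses a function with $|g|\le1$ and $\E[(y-p)g]\ge\sigma$. Therefore
\[
\E[(y-p-\sigma g)^2]\le \E[(y-p)^2]-2\sigma^2+\sigma^2 .
\]
Clipping to $[0,1]$ cannot increase the squared error. This error starts at no more than $1$, so there are at most $\sigma^{-2}$ updates, and some round makes none. The function $p$ is evaluated by replaying the updates, which takes polynomial time.

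In the last round, all five candidates have $\E[(y-p)g]<2\sigma\le\tau/2$. The candidates $\pm1$ and $\pm h$ give (a). If $W_1>\tau$, then $W_0>\tau/2$. If moreover $(P_p,Q_p)\in\Pi$, then \eqref{eq:id} gives $\E[(y-p)g_0]\ge\beta\tau-2\sigma\ge2\sigma$, a contradiction. This proves (b). \qed
\end{proof}

\begin{algorithm}[H]
Set $\sigma:=1/\lceil4/(\beta\tau)\rceil$ and $p:=0$\;
\For{$\sigma^{-2}+1$ rounds}{
 Let $h$ be the indicator of $p>\theta$\;
 Run the separator on $(P_p,Q_p)$ to get $g_0$\;
 Estimate $\E[(y-p)g]$ to within $\sigma/2$ for each $g\in\{1,-1,h,-h,g_0\}$\;
 \eIf{some $g$ has estimate at least $3\sigma/2$}{
  Replace $p$ by $p+\sigma g$, clipped to $[0,1]$\;
 }{
  \Return{$p$}\;
 }
}
\Return{$p$}\;
\caption{Learning from a separator}\label{alg:boost}
\end{algorithm}

We apply the lemma to each of the two promises. In the one-sided case, a single hypothesis is nearly contained in every concept that covers the data.

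\begin{proposition}\label{prop:one}
Suppose that $C$ has efficient one-sided separators. Then an efficient algorithm, given examples from any $\dist$, finds $h$ such that $\Pr[y=1,h=0]\le\epsilon$ and
\[
\Pr[h=1,c=0]\le\epsilon\quad\text{for every $c\in C$ that covers $\dist$.}
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:boost} to $\Pi^1_\tau(C)$ with $\theta=\epsilon/2$ and $\tau=\epsilon^2/4$. By (a),
\[
\Pr[y=1,h=0]=\E[y(1-h)]\le\E[p(1-h)]+2\tau\le\theta+2\tau\le\epsilon .
\]
Let $c$ cover $\dist$. We claim that $\E[(1-y)\,p\,(1-c)]\le2\tau$. If $W_1\le\tau$, this holds because $W_0\le2\tau$. Otherwise $P_p(c)=1$, so (b) forces $Q_p(c)>1-\tau$, and the expectation is $W_0(1-Q_p(c))\le\tau$.

On the event that $h=1$ and $c=0$, we have $p>\theta$ and, almost surely, $y=0$. So this event has probability at most $2\tau/\theta=\epsilon$. \qed
\end{proof}

In the two-sided case, the gap $\alpha$ appears only as a multiplicative loss.

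\begin{proposition}\label{prop:two}
Let $\alpha\le1/4$, and suppose that $\Pi^2_\alpha(C)$ has a $\beta$-separator of cost $T$. Then, given examples from any $\dist$, we can find $h$ with $\err(h)\le(1+4\alpha)\opt+\epsilon$ in time $\poly(n,T,1/\beta,1/\epsilon,1/\delta)$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:boost} with $\theta=1/2$ and $\tau=\epsilon/10$, and let $c\in C$ be optimal. Then $\E[(y-p)c]\le\alpha W_1+\tau$. If $W_1\le\tau$, this holds because the left side is at most $W_1$. Otherwise it follows from \eqref{eq:id}, (a) and (b).

Every Boolean function $g$ satisfies
\[
\err(g)=\E[y]+\E[(1-2p)g]-2\,\E[(y-p)g],
\]
and $g=h$ minimizes the middle term. Hence
\[
\err(h)\le\opt+2\alpha W_1+4\tau .
\]
To bound $W_1$, split it according to the value of $h$:
\[
W_1=\E[y(1-p)(1-h)]+\E[(1-y)\,p\,h]+\E[(y-p)h]\le\err(h)+\tau .
\]
Thus $(1-2\alpha)\err(h)\le\opt+5\tau$. For $\alpha\le1/4$ we have $1/(1-2\alpha)\le1+4\alpha\le2$, and the result follows. \qed
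\end{proof}

\section{Learning Cross-Products Is Reliable Learning}

We can now characterize the classes whose products are learnable. The last condition below says that such a class can also be combined with any other learnable class, whose learner is reused as a black box.

\begin{theorem}\label{thm:product}
For every concept class $C$, the following are equivalent.
\begin{enumerate}
\item The powers $c^k=c\times\dots\times c$, with $c\in C$, are efficiently PAC-learnable.
\item The products $c_1\times\dots\times c_k$, with $c_i\in C$, are efficiently PAC-learnable.
\item $C$ is efficiently reliably learnable.
\item For every efficiently PAC-learnable class $C'$, the products $c_1\times\dots\times c_k\times c'$, with $c_i\in C$ and $c'\in C'$, are efficiently PAC-learnable.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking $C'=\{\emptyset,X\}$ shows that (4) implies (2), and clearly (2) implies (1). We show that each of (1) and (3) gives efficient one-sided separators, and that such separators give both (3) and (4).

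\emph{Separators from (1).} For some constant $b$, the learner with $\epsilon=\delta=1/10$ runs in time $m=(2nk)^b$. Let $k$ be the least positive integer with $e^{-\alpha k}\le1/(100(2nk)^b)$. Then $k=O(\alpha^{-1}\log(2n/\alpha))$. If $P(c)=1$ and $Q(c)\le1-\alpha$, then $P^k(c^k)=1$ and $Q^k(c^k)\le e^{-\alpha k}$. So Lemma \ref{lem:hybrid} applies.

\emph{Separators from (3).} Run the reliable learner with $\epsilon=\alpha/8$ on the equal mixture of $P$, labelled $1$, and $Q$, labelled $0$. The witness $c$ covers this mixture. So $P(h)\ge1-2\epsilon$ and $Q(h)\le1-\alpha+2\epsilon$, and the difference is at least $\alpha/2$.

\emph{Separators give (3).} The hypothesis of Proposition \ref{prop:one} is reliable, because
\[
\Pr[y=0,h=1]\le\Pr[y=0,c=1]+\Pr[h=1,c=0].
\]

\emph{Separators give (4).} Let $A'$ learn $C'$ with parameters $\epsilon/2$ and $\delta/4$ from at most $m\ge1$ examples. Put $\epsilon'=\epsilon\delta/(32km)$. Each lift $\vec x\mapsto c_i(x_i)$ covers the distribution of examples. By Observation \ref{obs:union} and Proposition \ref{prop:one}, we can find $h$ with
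\[
\Pr[y=1,h=0]\le\epsilon'\quad\text{and}\quad\Pr[h=1\text{ and }x_i\notin c_i\text{ for some }i\le k]\le k\epsilon' .
\]
Estimate $\Pr[h=1]$ to within $\epsilon/8$. If the estimate is below $3\epsilon/8$, return the empty concept, whose error is at most $\epsilon/2+\epsilon'$.

Otherwise $\Pr[h=1]\ge\epsilon/4$, and we can efficiently sample conditioned on $h=1$. Give the resulting pairs $(x_{k+1},y)$ to $A'$. Each label differs from $c'(x_{k+1})$ with probability at most $4k\epsilon'/\epsilon=\delta/(8m)$. So with probability at least $1-3\delta/8$, the output $h'$ of $A'$ disagrees with $c'$ on conditional mass at most $\epsilon/2$. In that case $h(\vec x)\wedge h'(x_{k+1})$ has error at most $\epsilon'+k\epsilon'+\epsilon/2\le\epsilon$. We run the other steps with total failure probability $\delta/2$. \qed
\end{proof}

\subsection{DNF and Intersections of Halfspaces}

The theorem also connects products to distribution shift. A \emph{PQ-learner} \cite{GKKM} receives correctly labelled examples from one distribution and unlabelled examples from another. Its hypothesis may abstain. It must abstain with probability at most $\epsilon$ under the first distribution, and give a wrong label with probability at most $\epsilon$ under the second. Kalai and Kanade \cite{KK} proved that a class of polynomial VC-dimension is efficiently PQ-learnable if and only if both it and the class of its complements are efficiently reliably learnable. We use their result only for the last item of the following corollary.

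\begin{corollary}\label{cor:dnf}
Let $C$ be either the class of disjunctions of literals or the class of halfspaces over $\{0,1\}^n$. The following are equivalent.
\begin{enumerate}
\item Intersections of $k$ concepts from $C$ are efficiently PAC-learnable. For disjunctions, this says that CNF, or equivalently DNF, is efficiently PAC-learnable.
\item $C$ is efficiently reliably learnable.
\item Intersections of $k$ concepts from $C$ are efficiently reliably learnable.
\item $C$ is efficiently PQ-learnable.
\end{enumerate}
\end{corollary}
\begin{proof}
A product of $k$ concepts is an intersection of $k$ concepts of the same kind on $nk$ variables. Conversely, the map $x\mapsto(x,\dots,x)$ turns examples of an intersection into examples of a product. So (1) and (2) are equivalent by Theorem \ref{thm:product}.

If an intersection covers $\dist$, then so does each of its members. Hence (2) implies (3), by Proposition \ref{prop:one} with accuracy $\epsilon/k$. Clearly (3) implies (2).

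Halfspaces are closed under complement. The complements of disjunctions are conjunctions. These are efficiently reliably learnable by Theorem \ref{thm:product}, since their products are conjunctions, which are efficiently PAC-learnable \cite{Val}. In both cases, the result of \cite{KK} shows that (2) and (4) are equivalent. \qed
\end{proof}

\section{Learning Votes Is Agnostic Learning}

A product fails as soon as one coordinate fails, so it averages out noise on one side only. A vote averages out noise on both sides.

\begin{theorem}\label{thm:vote}
For every concept class $C$, the following are equivalent.
\begin{enumerate}
\item Votes of $k$ copies of one concept $c\in C$ are efficiently PAC-learnable.
\item Votes of $c_1,\dots,c_k\in C$ are efficiently PAC-learnable.
\item $C$ is efficiently agnostically learnable.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1). Assume (1), and suppose that $P(c)\ge Q(c)+\alpha$. Let $F$ be the vote of $k$ copies of $c$ with threshold $\lceil k(Q(c)+\alpha/2)\rceil$. By Hoeffding's inequality, both $1-P^k(F)$ and $Q^k(F)$ are at most $e^{-k\alpha^2/2}$. The learner uses $\poly(n,k)$ examples, so Lemma \ref{lem:hybrid} applies for some $k=O(\alpha^{-2}\log(2n/\alpha))$. Thus $C$ has efficient two-sided separators. Proposition \ref{prop:two}, with $\alpha=\epsilon/8$ and accuracy $\epsilon/2$, gives (3).

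Assume (3). On the equal mixture of $P$, labelled $1$, and $Q$, labelled $0$, we have $\err(g)=\frac12-\frac12(P(g)-Q(g))$. So the agnostic learner with accuracy $\alpha/4$ is an $\alpha/2$-separator for $\Pi^2_\alpha(C)$. By Observation \ref{obs:union}, the class $\hat C$ of lifts also has efficient two-sided separators.

Now let the examples be labelled by a vote with threshold $j$. Apply Lemma \ref{lem:boost} to $\Pi^2_{1/k}(\hat C)$ with $\theta=1/2$ and $\tau=\epsilon/6$. If $W_0,W_1>0$, then $\sum_ic_i(x_i)$ is at least $j$ on the support of $P_p$ and at most $j-1$ on the support of $Q_p$. So some lift has gap at least $1/k$, and the promise holds. Hence (b) gives $W_1\le\tau$, and (a) gives $W_0\le2\tau$. Therefore $\err(h)\le2W_1+2W_0\le\epsilon$, which proves (2). \qed
\end{proof}

A vote becomes a majority after adding constant inputs. Passing between shared and disjoint variables as in Corollary \ref{cor:dnf}, we obtain the following.

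\begin{corollary}\label{cor:maj}
Over $\{0,1\}^n$, majorities of halfspaces are efficiently PAC-learnable if and only if halfspaces are efficiently agnostically learnable. The same holds with conjunctions in place of halfspaces.
\end{corollary}

\section{Agnostic Learning From a DNF Learner}\label{sec:dnf}

The last two sections suggest that two-sided noise calls for a majority gate. We now show that a CNF learner can handle it anyway. We work with circuits of unbounded fan-in AND and OR gates over literals, and measure size by the number of gates. The main case is $d=1$, where the circuit $f$ below is a disjunction and the formula $F$ becomes a CNF.

Suppose that $f$ is true somewhat more often under $P$ than under $Q$. An AND of a constant number of copies makes the ratio of these probabilities a large constant. A wide OR moves this ratio into the exponent: the resulting clause is false with probability at least about $Z^{-2}$ under $Q$, and at most $Z^{-\lambda}$ under $P$. An AND of $Z^3$ such clauses then tells $P$ from $Q$. We may choose $Z$ so large that the whole formula has size at most $Z^5$, whatever the value of $\lambda$. This lets us choose $\lambda$ to beat the exponent of the learner.

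\begin{proposition}\label{prop:amplify}
Fix $d\ge1$, and suppose that circuits of depth $d+1$ are efficiently PAC-learnable. Let $C$ be the class of circuits of depth at most $d$ and size at most $s$ with an OR gate at the top. For every $\alpha\in(0,1)$, the promise $\Pi^2_\alpha(C)$ has a $\beta$-separator whose cost and $1/\beta$ are at most $(2ns/\alpha)^{O(1/\alpha)}$.
\end{proposition}
\begin{proof}
Fix an integer $b\ge1$ such that the learner with $\epsilon=\delta=1/10$ runs in time $M^b$ whenever the number of variables plus the size bound is at most $M$. Let $Z_0\ge100$ be such that $e^{-Z/e}\le Z^{-5b}/100$ for all $Z\ge Z_0$. Set
\[
\lambda=5b+4,\qquad r=\lceil2\lambda/\alpha\rceil,\qquad B=3r(s+2n)^r,
\]
\[
Z=\bigl\lceil\max\{Z_0,\ 3B,\ 4(2/\alpha)^{2r}\}\bigr\rceil .
\]
Then $Z\le(2ns/\alpha)^{O(1/\alpha)}$ and $(1+\alpha/2)^r\ge\lambda$.

Suppose that $f\in C$ has $P(f)\ge Q(f)+\alpha$. Let $a$ be the least multiple of $\alpha/2$ that exceeds $Q(f)$. Then $\alpha/2\le a<1$, and
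\[
Q(f)\le a,\qquad P(f)\ge a+\alpha/2\ge(1+\alpha/2)\,a .
\]
There are at most $2/\alpha$ possible values of $a$. By Observation \ref{obs:union}, we may assume that $a$ is known. Put $q=a^r$ and $t=\lceil(\ln Z)/q\rceil$. On $k=Z^3tr$ points of $X$, define
\[
F=\bigwedge_{i=1}^{Z^3}\ \bigvee_{j=1}^{t}\ \bigwedge_{l=1}^{r} f(x_{i,j,l}).
\]
We call each inner conjunction a \emph{block}, and each disjunction of $t$ blocks a \emph{clause}.

\emph{The error of $F$.} A block is true with probability at most $q$ under $Q^k$, and at least $\lambda q$ under $P^k$. In particular $q\le1/\lambda<1/2$. This gives $1-q\ge e^{-2q}$ and $\ln Z\le qt\le\ln Z+1/2$. So a clause is false with probability
\[
\text{at least } e^{-2qt}\ge\frac1{eZ^2}\ \text{ under } Q^k,\qquad\text{at most } e^{-\lambda qt}\le Z^{-\lambda}\ \text{ under } P^k .
\]
The clauses are independent, so
\begin{equation}\label{eq:error}
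Q^k(F)\le e^{-Z/e}\le\frac{Z^{-5b}}{100},\qquad 1-P^k(F)\le Z^{3-\lambda}\le\frac{Z^{-5b}}{100}.
\end{equation}

\emph{The depth of $F$.} After merging nested OR gates, write $f=f_1\vee\dots\vee f_u$. Here $u\le s+2n$, and each $f_v$ is a literal or an AND gate of depth at most $d-1$. By distributivity, a block equals
\[
\bigvee_{v_1,\dots,v_r\le u}\ \bigl(f_{v_1}(x_{i,j,1})\wedge\dots\wedge f_{v_r}(x_{i,j,r})\bigr).
\]
If $d\ge2$, each conjunction in this expression merges into one AND gate of depth at most $d-1$. If $d=1$, it is a conjunction of $r$ literals, one from each point of the block. In that case we append all $(2n)^r$ such conjunctions to the block as new variables. Their values are computed from the example without any knowledge of $f$. In both cases, the disjunctions within a clause merge into a single gate of depth at most $d$. So $F$ has depth at most $d+1$.

\emph{The size of $F$.} A block contributes at most $rn+(2n)^r$ variables and $rs+u^r$ gates, which is at most $B$ in total. Since $Z\ge4/q^2$, we have $t\le\sqrt Z/q+1\le Z/2+1\le Z$. So the number of variables plus gates is at most
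\[
Z^3tB+Z^3+1\le 3Z^3tB\le Z^5 .
\]

Thus the functions $F$, as $f$ ranges over $C$, form a class over $X^k$ that is learnable in time $\poly(Z)$ from $m=Z^{5b}$ examples. By \eqref{eq:error}, the pair $(P,Q)$ satisfies the promise of Lemma \ref{lem:hybrid}. As $k\le Z^4r$, the lemma gives the required separator. \qed
\end{proof}

\begin{theorem}\label{thm:dnf}
Fix $d\ge1$, and suppose that circuits of depth $d+1$ are efficiently PAC-learnable. Then for every $\gamma\in(0,1]$, circuits of depth $d$ and size $s$ can be learned from arbitrarily labelled examples to error $(1+\gamma)\opt+\epsilon$ in time
\[
(2ns/\gamma)^{O(1/\gamma)}\cdot\poly(1/\epsilon,1/\delta).
\]
In particular, if DNF is efficiently PAC-learnable, then conjunctions and disjunctions are learnable to error $(1+\gamma)\opt+\epsilon$ in polynomial time for every fixed $\gamma>0$.
\end{theorem}
\begin{proof}
For circuits with an OR gate at the top, combine Propositions \ref{prop:amplify} and \ref{prop:two} with $\alpha=\gamma/4$ and accuracy $\epsilon/2$. For circuits with an AND gate at the top, do the same after complementing the labels, and complement the output. Estimate the errors of the two hypotheses to within $\epsilon/4$ and return the better one. For the last statement take $d=1$, and note that a DNF learner also learns CNF by complementation. \qed
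\end{proof}

\section{Conclusion}

Table \ref{tab:results} collects the results. Without membership queries, learning a product of many components is the same problem as learning one component with one-sided noise, up to polynomial factors.

Two limits should be stated. First, Theorem \ref{thm:dnf} is not a full converse to \cite{KSS}. Their reduction needs inverse-polynomial excess error, and our running time is exponential in $1/\gamma$. By Corollary \ref{cor:maj}, a full converse amounts to showing that a learner for DNF yields one for majorities of conjunctions. Second, our equivalences need the number of components to grow. They do not decide whether the product of just two halfspaces can be learned in polynomial time; see \cite{APS} for recent progress on that problem.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Noise-free problem & & Noisy problem for one component\\ \hline
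Products from any class $C$ & $\Longleftrightarrow$ & Reliable learning of $C$\\ \hline
DNF and CNF & $\Longleftrightarrow$ & Reliable learning of disjunctions\\ \hline
Intersections of halfspaces & $\Longleftrightarrow$ & Reliable learning of halfspaces\\ \hline
Votes from any class $C$ & $\Longleftrightarrow$ & Agnostic learning of $C$\\ \hline
Majorities of halfspaces & $\Longleftrightarrow$ & Agnostic learning of halfspaces\\ \hline
DNF & $\Longrightarrow$ & Conjunctions to error $(1+\gamma)\opt+\epsilon$\\ \hline
Circuits of depth $d+1$ & $\Longrightarrow$ & Depth $d$ to error $(1+\gamma)\opt+\epsilon$\\ \hline
\end{tabular}
\caption{Implications between polynomial-time learning problems. The contribution of this paper is the direction from left to right. In the last two rows, $\gamma$ is any positive constant.}
\label{tab:results}
\end{table}

\end{document}
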